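# Market Opinion Pools from the Inequality of the Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that price-taking agents trade securities on finitely many disjoint events, and that every agent assigns positive probability to each event and to the possibility that none occurs. Pennock and Wellman showed that the logarithmic opinion pool is an equilibrium price vector when all agents have exponential utility, and that the linear opinion pool is one when all have logarithmic utility. In either case the group trades like a single agent who believes the pool. We give a short, self-contained proof of these results, including uniqueness of the equilibrium. The arithmetic–geometric mean inequality, read in two directions, identifies each agent's demand, and one addition then yields both the prices and the representative agent. The proof uses no derivatives or Lagrange multipliers, and needs no separate argument that an optimum exists.

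## 1 Introduction

People who disagree about an event can settle on a probability by averaging their opinions, or they can bet with one another until a price emerges. Sometimes the two procedures agree exactly. Take two equally risk-tolerant bettors whose probabilities for an event are 0.5 and 0.9. With logarithmic utility they trade at 0.7, the arithmetic mean of their probabilities. With exponential utility they trade at 0.75, the normalized geometric mean.

Pennock and Wellman [1998, Propositions 7–10] establish this correspondence for any number of agents and disjoint securities, assuming positive beliefs and a common form of utility. They also show that the group's total demand is that of one "super-agent". The usual route to such results has four stages, each carried out once per utility function:

1. Solve the first-order conditions for demand.
2. Argue that the solution is the global optimum.
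3. Solve or verify the market-clearing equations.
4. Compute total demand and match it to a super-agent.

We replace the first two stages by one application of the inequality of the means for each utility. A logarithmic agent maximizes a geometric mean while prices hold the arithmetic mean fixed. An exponential agent minimizes an arithmetic mean while prices hold the geometric mean fixed. The equality case gives demand in a form that adds across agents, so the last two stages become a single identity. The theorem is not new, and the optimization bounds are standard in other settings. Our contribution is the shorter proof that results from putting them together.

Section 2 defines the pools, and Section 3 the market. Section 4 states and proves the theorem. Section 5 credits the ingredients and compares the proof with earlier ones, and Section 6 concludes.

## 2 Opinion Pools

All vectors have coordinates $j=0,1,\ldots,S$. Products, quotients and functions of vectors are taken coordinatewise, and a number also denotes the corresponding constant vector. A vector is *positive* if all its coordinates are.

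Let $\pi_1,\ldots,\pi_N$ be positive probability vectors, and let $w_1,\ldots,w_N$ be positive weights with sum one. The *logarithmic opinion pool* (LogOP) and the *linear opinion pool* (LinOP) are, respectively,

$$q=\kappa\prod_{i=1}^N \pi_i^{\,w_i}\qquad\text{and}\qquad q=\sum_{i=1}^N w_i\pi_i, \tag{1}$$

where the number $\kappa>0$ makes the coordinates sum to one. See Genest and Zidek [1986] for a survey.

We also take means over coordinates. Write

$$E_a[z]=\sum_{j=0}^S a(j)z(j),\qquad G_a[z]=\prod_{j=0}^S z(j)^{a(j)}.$$

For a positive probability vector $a$ and a positive vector $z$, the inequality of the means states that

$$G_a[z]\le E_a[z],\quad\text{with equality if and only if } z \text{ is constant.} \tag{2}$$

(To see this, put $m=E_a[z]$ and apply $E_a$ to $\ln(z/m)\le z/m-1$, which is strict in every coordinate where $z\ne m$.)

## 3 A Market in Disjoint Securities

### 3.1 Market Setup and Notation

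The model is that of Pennock and Wellman [1998]. The events $A_1,\ldots,A_S$ are disjoint, and $A_0$ is the event that none of them occurs. For $j\ge1$, a security paying one dollar on $A_j$ trades at price $p(j)$. We set $p(0)=1-\sum_{j\ge1}p(j)$, so the coordinates of $p$ always sum to one.

A *portfolio* is a real vector $x$ with $x(0)=0$. For $j\ge1$, the entry $x(j)$ is the quantity of security $j$ bought, or sold if negative. The vector of net payoffs is

$$y=x-E_p[x],\qquad\text{so that}\qquad E_p[y]=0. \tag{3}$$

An agent has a belief $\pi(j)=\Pr(A_j)$, which we assume positive for $j=0,\ldots,S$. This is the original model's exclusion of riskless combinations of securities. The agent also has a *risk tolerance* $t>0$ and one of two utilities for money:

$$u(y)=-e^{-y/t}\quad\text{(exponential)},\qquad u(y)=\ln(t+y)\quad\text{(logarithmic)}.$$

Logarithmic utility is $-\infty$ when $t+y\le0$. In Pennock and Wellman's notation, $t=1/c$ in the first case and $t=b$ in the second.

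A *demand* at prices $p$ is a portfolio that maximizes $U=E_\pi[u(y)]$. Prices form a *competitive equilibrium* if the agents have demands that sum to zero.

### 3.2 General Properties of the Market

Write $v\equiv v'$ when $v-v'$ is constant. This relation respects sums. Every vector $v$ is equivalent to exactly one portfolio, namely $v-v(0)$, and the payoff of that portfolio is $v-E_p[v]$. It therefore suffices to determine demands up to a constant.

**Lemma 1 (Arbitrage)** *If $p$ is not positive, then no agent has a demand.*

**Proof.** Suppose $p(k)\le0$, and let $v$ be the indicator of coordinate $k$. The portfolio equivalent to $v$ has payoff $v-p(k)$, which is nonnegative everywhere and positive at $k$. Adding it strictly improves any portfolio of finite utility. Since the zero portfolio has finite utility, there is no maximizer. □

## 4 Utility for Money and the Two Pools

### 4.1 Individual Demand

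Let $f(s)=\ln s$ for exponential utility, and $f(s)=s$ for logarithmic utility.

**Proposition 2 (Demand)** *At positive prices $p$, an agent with positive belief $\pi$ and tolerance $t>0$ has exactly one demand, the portfolio*

$$x\equiv t\,f(\pi/p). \tag{4}$$

**Proof.** Put $r=\pi/p$, so that $E_\pi[z]=E_p[rz]$ for every $z$, and $E_p[r]=1$.

For exponential utility, (2) and (3) give

$$-U=E_p\big[re^{-y/t}\big]\;\ge\; G_p\big[re^{-y/t}\big]=G_p[r].$$

Equality holds exactly when $re^{-y/t}$ is constant, that is, when $x\equiv t\ln r$.

For logarithmic utility, $U=-\infty$ unless $t+y$ is positive. When it is positive, (2) and (3) give

$$\frac{e^{U}}{G_\pi[r]}=G_\pi\Big[\frac{t+y}{r}\Big]\;\le\; E_\pi\Big[\frac{t+y}{r}\Big]=E_p[t+y]=t.$$

Equality holds exactly when $(t+y)/r$ is constant, and hence equal to its mean $t$. The portfolio $x\equiv tr$ is the only one with $t+y=tr$, and this vector is positive.

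In each case we have bounded $U$ above by a number independent of the portfolio, and only the portfolio (4) attains the bound. □

### 4.2 Equilibrium Prices

**Theorem 3 (The pool and the super-agent)** *Consider $N\ge1$ agents with positive beliefs $\pi_i$ and tolerances $t_i>0$, all having exponential utility or all having logarithmic utility. Put $T=\sum_i t_i$ and $w_i=t_i/T$. Let $q$ be the LogOP in the exponential case and the LinOP in the logarithmic case. Then:*

*(a) At every positive $p$, the group's total demand equals the demand of a super-agent with the same form of utility, tolerance $T$, and belief $q$.*

*(b) The market has exactly one competitive equilibrium, $p=q$.*

**Proof.** At positive $p$, Proposition 2 and the definition (1) of the pool show that the total demand $X$ satisfies

$$X\;\equiv\;\sum_{i=1}^N t_i\,f(\pi_i/p)\;\equiv\;T\,f(q/p).$$

Here the last two expressions differ by the constant $T\ln\kappa$ when $f=\ln$, and are equal when $f$ is the identity. By Proposition 2 again, $X$ is the super-agent's demand, which proves (a).

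Since $f$ is injective, $X=0$ exactly when $q/p$ is constant. Both $q$ and $p$ sum to one, so this means $p=q$. Lemma 1 rules out prices that are not positive, which proves (b). □

Part (b) contains Propositions 7 and 9 of Pennock and Wellman [1998], with weights proportional to $1/c_i$ and $b_i$ respectively. Parts (a) and (b) together give their Propositions 8 and 10: the super-agent's belief is the equilibrium price vector, and $T=\sum_i t_i$ reads $1/c_0=\sum_i1/c_i$ or $b_0=\sum_i b_i$. (We restore the minus sign missing from the utility in their Proposition 8.) At prices that are not positive, neither the members nor the super-agent have a demand, so the representation holds wherever demand is defined.

## 5 Related Work

The aggregation results go back to Wilson [1968], for groups that share risk cooperatively, and to Rubinstein [1974, 1976], for securities markets. Jouini and Napp [2007] construct consensus beliefs in a more general intertemporal economy. Pennock and Wellman [1997] treat exponential utility for one or two securities. Their 1998 report states the demand formulas for $S$ securities, verifies the equilibrium by substitution, and obtains the super-agent through a further computation. Beygelzimer *et al.* [2012] give a short derivation for logarithmic utility and a single security, again by substitution.

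The simplest earlier derivation of both pools that we know, and the closest to ours, is that of Storkey [2011, Section 5.1]. We take from it the device of identifying portfolios that differ by a riskless trade. Storkey forms a Lagrangian for each utility, solves its stationarity equations, and then solves the clearing equations for each case. That the stationary points are optimal rests on concavity. His exponential agents all have unit risk aversion, and he does not state the super-agent property, although the method extends to cover both points.

In the present proof there is no Lagrangian to form, and no system of stationarity equations to solve. One displayed inequality per utility gives the formula for demand along with its existence, global optimality and uniqueness. The equilibrium needs no computation of its own, because it is the price at which the super-agent does not trade. The earlier arguments are already short, so the saving is one of steps and prerequisites.

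Both bounds in Proposition 2 are known. The logarithmic one is the textbook proof that proportional betting is optimal [Kelly, 1956; Cover and Thomas, 2006, Section 6.1]. The exponential one is a finite case of the duality between exponential utility and relative entropy [Frittelli, 2000; Delbaen *et al.*, 2002]. The exchange of belief and price between the two bounds reflects the familiar fact that these utilities correspond to the two orders of the arguments of relative entropy. Vecer [2026] discusses that fact in connection with geometric and arithmetic pooling. We do not know of an earlier proof of the full market theorem assembled in this way.

## 6 Conclusion

For disjoint securities, positive beliefs, and agents who are all exponential or all logarithmic, the market pooling theorem follows from one elementary inequality and one sum. The inequality shows that each agent holds $t\,f(\pi/p)$, up to a riskless trade. Summing these holdings adds the tolerances and pools the beliefs, and the total vanishes exactly when prices equal the pool.

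## References

[Beygelzimer *et al.*, 2012] Alina Beygelzimer, John Langford, and David M. Pennock. Learning performance of prediction markets with Kelly bettors. arXiv:1201.6655, 2012. Short version in *Proceedings of AAMAS 2012*.

[Cover and Thomas, 2006] Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[Delbaen *et al.*, 2002] Freddy Delbaen, Peter Grandits, Thorsten Rheinländer, Dominick Samperi, Martin Schweizer, and Christophe Stricker. Exponential hedging and entropic penalties. *Mathematical Finance*, 12(2):99–123, 2002.

[Frittelli, 2000] Marco Frittelli. The minimal entropy martingale measure and the valuation problem in incomplete markets. *Mathematical Finance*, 10(1):39–52, 2000.

[Genest and Zidek, 1986] Christian Genest and James V. Zidek. Combining probability distributions: A critique and an annotated bibliography. *Statistical Science*, 1(1):114–148, 1986.

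[Jouini and Napp, 2007] Elyès Jouini and Clotilde Napp. Consensus consumer and intertemporal asset pricing with heterogeneous beliefs. *Review of Economic Studies*, 74(4):1149–1174, 2007.

[Kelly, 1956] John L. Kelly, Jr. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

[Pennock and Wellman, 1997] David M. Pennock and Michael P. Wellman. Representing aggregate belief through the competitive equilibrium of a securities market. In *Proceedings of UAI-97*, pages 392–400, 1997.

[Pennock and Wellman, 1998] David M. Pennock and Michael P. Wellman. A market framework for pooling opinions. Technical report, University of Michigan, March 1998.

[Rubinstein, 1974] Mark Rubinstein. An aggregation theorem for securities markets. *Journal of Financial Economics*, 1(3):225–244, 1974.

[Rubinstein, 1976] Mark Rubinstein. The strong case for the generalized logarithmic utility model as the premier model of financial markets. *Journal of Finance*, 31(2):551–571, 1976.

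[Storkey, 2011] Amos Storkey. Machine learning markets. In *Proceedings of AISTATS 2011*. arXiv:1106.4509.

[Vecer, 2026] Jan Vecer. Geometric and arithmetic likelihood aggregation for diffusions with heterogeneous volatility. arXiv:2609.09470, 2026.

[Wilson, 1968] Robert Wilson. The theory of syndicates. *Econometrica*, 36(1):119–132, 1968.
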